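# BISUBMODULAR FLOW BOUNDARIES AND THREE-TERMINAL DECOMPOSITIONS OF LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear network has a finite vertex set $V$, a set $T\subseteq V$ of terminals, and finitely many arcs $e$, each with an arbitrary boundary vector $\partial e\in\mathbf R^V$. Given finite capacities $l\le 0\le u$, a flow is a vector $\varphi$ with $l\le\varphi\le u$ whose boundary $\sum_e\varphi(e)\partial e$ vanishes outside $T$. Call the network bisubmodular if, for all such capacities, the boundaries of flows form a bisubmodular polyhedron. Ando, Fujishige and Naitoh proved that bidirected networks with $T=V$ have this property, and described the polyhedron by a cut function.

We extend their theorem to a necessary and sufficient condition. A linear network is bisubmodular if and only if, after a change of basis fixing the terminals, it is glued together from bisubmodular networks with at most three terminals each. Its polyhedron is then given by a minimum cut formula. If no interior part of the network is attached along three or fewer dimensions, it is bisubmodular exactly when it is bidirected, up to such a change of basis and scaling of arcs. The number three cannot be lowered, and the class yields polyhedra that no bidirected network has.

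## 1. Introduction

Identify the signed subsets of a finite set $T$ with the vectors in $\{0,\pm1\}^T$. For two of them put $s\sqcup s'=\mathrm{sign}(s+s')$, and let $s\sqcap s'$ keep the entries on which $s$ and $s'$ agree and be zero elsewhere. A function $\rho:\{0,\pm1\}^T\to\mathbf R$ with $\rho(0)=0$ is *bisubmodular* if
$$\rho(s)+\rho(s')\ge\rho(s\sqcup s')+\rho(s\sqcap s')\tag{1.1}$$
for all $s,s'$. It determines the *bisubmodular polyhedron*
$$\mathrm P_*(\rho)=\{x\in\mathbf R^T\mid s\cdot x\le\rho(s)\text{ for all }s\in\{0,\pm1\}^T\}\tag{1.2}$$
(see [1], [4], [5]).

A *linear network* consists of finite sets $V$ and $E$ of vertices and arcs, a map $\partial:E\to\mathbf R^V$, and a set $T\subseteq V$ of *terminals*. *Capacities* are vectors $l,u\in\mathbf R^E$ with $l\le0\le u$. Writing $\partial\varphi=\sum_e\varphi(e)\partial e$, we put
$$\partial\Phi=\{\partial\varphi\mid l\le\varphi\le u,\ \partial\varphi(v)=0\text{ for }v\in V-T\}\subseteq\mathbf R^T.\tag{1.3}$$
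The network is *bisubmodular* if $\partial\Phi$ is a bisubmodular polyhedron for all capacities. It is *bidirected* if each $\partial e$ has the form $\pm v\pm w$ with $v,w\in V$, where vertices are read as unit vectors.

For a bidirected network with $T=V$, Ando, Fujishige and Naitoh [2, Theorems 4.3 and 4.5] proved that the cut function is bisubmodular and that its polyhedron is $\partial\Phi$. Bouchet and Cunningham [4] gave general composition theorems for the related jump systems. Hirai [7] and Hirai and Ikeda [8] studied bidirected flows under additional bisubmodular constraints. Kolmogorov [10] and Iwamasa [9] showed that not all bisubmodular functions come from networks in this manner. For the related property of supermodularity, Chen, Long and Qi [6] gave necessary and sufficient conditions on the constraints of a parametric optimization problem.

Here we ask which linear networks are bisubmodular. The known description of the edges of bisubmodular polyhedra turns this into a condition on circuits. When $T=V$, that condition says at once that the network is bidirected up to scaling. When $T\ne V$, the conservation equations may be recombined arbitrarily, and the vertices of an underlying graph, if there is one, have to be found. We prove that they can always be found, except inside parts attached to at most three of them (Theorem 4.1).

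The closest structural result that we know is due to Seymour [14]. If three elements of a 3-connected, internally 4-connected binary matroid lie in no common circuit, then they form a cocircuit, or the matroid is graphic and they meet at a vertex. Our circuit condition also forbids three terminals in a circuit, but our matroids need not be binary, and we assume no connectivity. The form of our conclusion, and the idea of simplifying a part behind a small separation, follow the two paths theorem of Seymour [13] and Thomassen [15]. None of these theorems is used in our proofs.

Section 2 contains the circuit condition and the matroid tools. In Section 3 we construct a new vertex in every connected bisubmodular network that involves at least four terminals. In Section 4 we deduce the decomposition theorem, the cut formula and the characterization of bidirected networks, and we show that the number three is optimal. We do not classify the parts with at most three terminals, nor do we extend to them the representation by sections of base polyhedra in [2, Theorem 4.4].

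## 2. Definitions and Preliminaries

We write $\langle X\rangle$ for the linear span of $X$, and $X+e$ and $X-e$ for adding and removing an element. For matroid terminology see [11].

### 2.1. Roots and bisubmodular polyhedra

A *root* is a real multiple, possibly zero, of $t$ or $t\pm t'$, where $t,t'\in T$. A *unit* is $0$ or $\pm t$ with $t\in T$. For a root $a$ with $a(t)\ne0$ define
$$\pi_{a,t}(x)=x-\frac{x(t)}{a(t)}\,a.\tag{2.1}$$
This map sends $t$ to a unit and fixes the other terminals. Hence it sends roots to roots and units to units, and it does not increase the size of a support. If $x(t)=0$, it sends $x+\alpha a$ to $x$ for every $\alpha\in\mathbf R$.

**Theorem 2.1** (see [1], [3], [4]; for (2.2) see [5], [12]): *A nonempty polytope $P\subseteq\mathbf R^T$ is a bisubmodular polyhedron if and only if each of its edges is parallel to a root. In that case $P=\mathrm P_*(\rho)$, where $\rho$ is the restriction to $\{0,\pm1\}^T$ of the support function $h$ of $P$. The function $\rho$ is bisubmodular, and*
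$$h(y)=\int_0^\infty\rho(y^\tau)\,d\tau,\tag{2.2}$$
*where $y^\tau(t)=\mathrm{sign}\,y(t)$ if $|y(t)|>\tau$ and $y^\tau(t)=0$ otherwise.* □

### 2.2. Networks and matroids

Identify each arc $e$ with the vector $\partial e$. The conservation law in (1.3) says that $\partial\varphi\in\langle T\rangle$. Thus a network may be regarded as a pair $(E,T)$ of a finite family of vectors and a linearly independent set. Replacing $V$ by another basis containing $T$ changes neither the flows nor their boundaries.

The words *independent*, *base*, *circuit*, *cocircuit*, *rank*, *connected* and *component* will refer to the matroid of $E$ modulo $\langle T\rangle$. For the ordinary notion we say *linearly independent*. For $X\subseteq E$ put
$$B(X)=\langle X\rangle\cap\langle T\rangle.$$
If $Z$ is a circuit, then $\dim B(Z)\le1$. In general $B(X)$ is the sum of the spaces $B(Z)$ over the circuits $Z\subseteq X$. A subset of $\langle T\rangle$ *involves* a terminal $t$ if the $t$-coordinate is not constant on it.

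For a base $K$ let $\theta_K$ be the projection of $\langle E\cup T\rangle$ onto $\langle T\rangle$ along $\langle K\rangle$. For $c\in K$ let $c^*$ be the coordinate function of $c$ in the basis $K\cup T$. If $f\in E-K$ and $c^*(f)\ne0$, a *pivot* produces the base $K-c+f$, and
$$\theta_{K-c+f}(x)=\theta_K(x)-\frac{c^*(x)}{c^*(f)}\,\theta_K(f).\tag{2.3}$$
If $f$ belongs to an independent set $L$, then $c$ can be chosen outside $L$. For any two bases $K,K'$ we have $x-\theta_{K'}(x)\in\langle K'\rangle$, and hence
$$\theta_K(x)-\theta_{K'}(x)\in\langle\theta_K(K')\rangle.\tag{2.4}$$

**Lemma 2.2:** *The following are equivalent.*

(i) *$(E,T)$ is bisubmodular.*

(ii) *$B(X)$ is spanned by roots for every $X\subseteq E$.*

(iii) *$\theta_K(e)$ is a root for every base $K$ and every arc $e$.*

(Proof) Both (ii) and (iii) say that $B(Z)$ is spanned by a root for each circuit $Z$.

Take capacities $\pm1$ on $Z$ and zero elsewhere. Then $\partial\Phi$ is a point or a segment spanning $B(Z)$, so (i) implies this condition by Theorem 2.1. Conversely, the direction of any edge of the polytope of flows has a circuit as its support. Every edge of $\partial\Phi$ is parallel to the image of such an edge, so Theorem 2.1 gives (i). □

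In particular, we may rescale arcs and change the signs of terminals freely.

For $X\subseteq E$ define
$$G(X)=\langle X\rangle\cap\langle(E-X)\cup T\rangle,\qquad \lambda(X)=\min\{\dim G(X')\mid X\subseteq X'\subseteq E\}.\tag{2.5}$$

**Lemma 2.3:** *There is an independent set $L\subseteq E-X$ with $\dim B(X\cup L)\ge\lambda(X)$.*

(Proof) Tutte's linking theorem ([17]; see also [11, Section 8.5]), applied to the vectors $E\cup T$, states that
$$\lambda(X)=\max_{L\subseteq E-X}\bigl(\dim B(X\cup L)-\dim B(L)\bigr).$$
Let $L_0$ be a maximal independent subset of a maximizer $L$. Then $B(X\cup L)=B(X\cup L_0)+B(L)$, so $L_0$ has the required property. □

## 3. Joints of Bisubmodular Networks

Throughout this section $(E,T)$ is bisubmodular. A *joint* is a vector $v\in\langle E\cup T\rangle-\langle T\rangle$ such that $\theta_K(v)$ is a unit for every base $K$. Joints will be the vertices that we are looking for.

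**Lemma 3.1:** *If $v$ is a joint, then $(E,T+v)$ is bisubmodular.*

(Proof) Let $X\subseteq E$. If $v\notin\langle X\cup T\rangle$, then $\langle X\rangle\cap\langle T+v\rangle=B(X)$. Otherwise extend a maximal independent subset of $X$ to a base $K$. The intersection is then spanned by $B(X)$ and the root $v-\theta_K(v)$. Apply Lemma 2.2. □

**Lemma 3.2:** *Let $v\notin\langle T\rangle$, let $t_1,\dots,t_4$ be distinct terminals, and let $Q_1,\dots,Q_4$ be disjoint sets of arcs with $v+t_i\in\langle Q_i\rangle$. If every circuit in $Q=Q_1\cup\dots\cup Q_4$ is a union of two of these sets, then $v$ is a joint.*

(Proof) Suppose not. Among the bases $K$ for which $p=\theta_K(v)$ is not a unit, choose one minimizing $|K-Q|$. For each $i$ we have $p+t_i\in\langle\theta_K(Q_i)\rangle$.

If $p(t_i)=0$ for some $i$, choose $f\in Q_i$ such that the root $a=\theta_K(f)$ has $a(t_i)\ne0$. By (2.1), no vector $p+\alpha a$ is a unit. Otherwise $p$ has at least four nonzero coordinates. We then take $i=1$ and any $f\in Q_1$ with $a=\theta_K(f)\ne0$, and again no $p+\alpha a$ is a unit.

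By (2.3) and minimality, the fundamental circuit of $f$ lies in $Q$. It is therefore $Q_i\cup Q_j$ for some $j\ne i$. Hence $Q_j\subseteq K$ and $p=-t_j$, a contradiction. □

### 3.1. Wide cocircuits

Let $D$ be a cocircuit and $H=E-D$. Choose $e_0\in D$ and a linear function $y$ on $\langle E\cup T\rangle$ with kernel $\langle H\cup T\rangle$. Put $\bar e=e/y(e)$ for $e\in D$. For a base $K$ of $(H,T)$, the *profile* of $D$ is
$$P(D,K)=\{\theta_K(\bar e-\bar e_0)\mid e\in D\}.\tag{3.1}$$
Other choices of $e_0$ and $y$ only translate and scale it. The difference of two of its points is a root, because $\theta_K(\bar e-\bar e')=\theta_{K+e'}(\bar e)$.

Call $D$ *wide* if one of its profiles involves at least four terminals, and *narrow* otherwise. A set of points is a *star* if there is a point $z$, a *center*, from which each of them differs in at most one coordinate.

**Lemma 3.3:** *Every profile of a wide cocircuit is a star.*

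(Proof) First let $P$ be a profile involving at least four terminals. It contains $0$. If $0$ is not a center, some $p\in P$ has a support $\{t_1,t_2\}$ of size two. Call $q\in P$ *outer* if it has a nonzero coordinate outside $\{t_1,t_2\}$.

An outer point differs from both $0$ and $p$ in at most two coordinates. Hence it has exactly one nonzero outside coordinate, and its restriction to $\{t_1,t_2\}$ is $p(t_1)t_1$ or $p(t_2)t_2$. Two outer points using different outside coordinates must have the same restriction. At least two outside coordinates occur, so all outer points have the same restriction $z$. Comparing each remaining point with an outer point shows that $z$ is a center.

Now let $P(D,K')$ involve at least four terminals, and suppose that some $P(D,K)$ is not a star. Choose such a $K$ minimizing $|K-K'|$. By the first part, some terminal $t$ is involved in $P(D,K')$ but not in $P(D,K)$. By (2.4), there is $f\in K'-K$ such that $a=\theta_K(f)$ has $a(t)\ne0$.

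Pivot $f$ into $K$ in place of an element outside $K'$. The map $\pi_{a,t}$ sends the new profile onto $P(D,K)$, and it sends stars to stars. Thus the new profile is not a star, contrary to the choice of $K$. □

**Lemma 3.4:** *If $(E,T)$ has positive rank and all its cocircuits are wide, then it has a joint.*

(Proof) For a cocircuit $D$ let $H_0$ be the union of those components $C$ of $(H,T)$ for which $B(C)\ne0$. Choose $D$ with $H_0$ maximal. This choice is modeled on Tutte's construction of peripheral cycles [16].

Some profile $P(D,K)$ is a star involving at least four terminals, and its differences are roots. After rescaling $y$ and the arcs and changing signs of terminals, we obtain arcs $e_1,\dots,e_4\in D$ and distinct terminals $t_1,\dots,t_4$ with
$$y(e_i)=1,\qquad\theta_K(e_i-e_j)=t_i-t_j.\tag{3.2}$$
Call any base $K$ of $(H,T)$ satisfying (3.2) *suitable*. For such a base, and with $z=e_1-t_1$, write
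$$e_i=z+t_i+\sum_{c\in K}\mu_i^c\,c.\tag{3.3}$$

*Step 1: the four numbers $\mu_i^c$ take at most two values.* If, say, $\mu_1^c,\mu_2^c,\mu_3^c$ were distinct, then $K-c+e_1+e_2$ would be a base of $(E,T)$. It would project $e_3$ to $t_3-\alpha t_1-(1-\alpha)t_2$ with $\alpha\ne0,1$, which is not a root.

Call $c$ *central* if two distinct values occur twice each.

*Step 2: every suitable base lies in $H_0$.* Suppose $c\in K-H_0$, and choose $i\ne j$ with $\mu_i^c=\mu_j^c$. The hyperplane of the matroid spanned by $K-c+e_i$ contains $H_0$. It also contains a circuit $Z$ through $e_i$ and $e_j$ with $B(Z)=\langle t_i-t_j\rangle$. Its complementary cocircuit contradicts the maximality of $H_0$.

*Step 3: some suitable base has no central element.* Suppose not. For a suitable $K$, form the bipartite graph joining $c\in K$ to $f\in H-K$ when $c^*(f)\ne0$. Its components are those of $(H,T)$. By Step 2 it contains a path
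$$c_1,f_1,c_2,f_2,\dots,c_r,f_r$$
with $c_1$ central and $a=\theta_K(f_r)\ne0$. Choose $K$ with the fewest central elements, and subject to this choose $K$ and the path with $r$ minimum. Then the path is induced, $c_2,\dots,c_r$ are not central, and $\theta_K(f_j)=0$ for $j<r$.

We claim that if $c\in K$ is adjacent to some $f_j$, then
$$\mu_i^c=\mu_{i'}^c\quad\text{whenever }a(t_i)=a(t_{i'})=0.\tag{3.4}$$
Take the largest such $j$. Pivot successively $f_r,\dots,f_{j+1}$ in place of $c_r,\dots,c_{j+1}$. This is possible because the path is induced. By (2.3), projections change only by multiples of $a$, and $f_j$ ends up projecting to a nonzero multiple of $a$. The function $c^*$ is unchanged, since it vanishes on the entering arcs.

Now pivot $f_j$ in place of $c$, and let $i\ne i'$ be as in (3.4). Both before and after this pivot, $e_i-e_{i'}$ projects to a root in $t_i-t_{i'}+\langle a\rangle$. The only such root is $t_i-t_{i'}$. Hence $c^*(e_i-e_{i'})=0$ by (2.3), proving (3.4).

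Since $c_1$ is central, (3.4) allows us to assume that the support of $a$ is $\{t_1,t_2\}$. Every neighbor $c$ of $f_1$ then has $\mu_3^c=\mu_4^c$. For these neighbors, Step 1 gives
$$\nu^c:=(\mu_1^c-\mu_3^c,\ \mu_2^c-\mu_3^c)\in\mathbf R(1,0)\cup\mathbf R(0,1)\cup\mathbf R(1,1),\tag{3.5}$$
and $c$ is central exactly when $\nu^c$ is a nonzero multiple of $(1,1)$.

Suppose $r=1$. Consider the cocircuit complementary to the hyperplane spanned by $K-c_1+e_3$, and its profile for this base. Up to translation and scaling, the arcs $c_1,e_1,e_2,f_1$ give the points
$$0,\qquad t_1-t_3,\qquad t_2-t_3,\qquad\alpha a\quad(\alpha\ne0).$$
The only center for the first three is $-t_3$, and it differs from the fourth in three coordinates. This contradicts Lemma 3.3.

Thus $r\ge2$ and $f_1\in\langle K\rangle$. Rescale its neighbors so that $f_1$ is their sum. Pivoting $f_1$ in place of any neighbor $c'$ gives another suitable base. In it $f_1$ receives the vector $\nu^{c'}$, each other neighbor $c$ receives $\nu^c-\nu^{c'}$, and the coefficients of non-neighbors are unchanged. In particular, all differences $\nu^c-\nu^{c'}$ lie on the three lines in (3.5).

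If $\nu^{c_2}=0$, the pivot with $c'=c_2$ leaves the central elements unchanged and makes $c_1$ adjacent to $f_2$. This decreases $r$, a contradiction. So by symmetry we may assume $\nu^{c_2}=(\alpha,0)$ with $\alpha\ne0$. The condition on differences forces $\nu^{c_1}=(\alpha,\alpha)$.

After the pivot with $c'=c_2$, the arc $f_1$ is not central, and a neighbor $c$ can be central only if $\nu^c=(0,-\alpha)$. But then $\nu^{c_1}-\nu^c=(\alpha,2\alpha)$ would lie on none of the three lines. Hence this pivot decreases the number of central elements, again a contradiction.

*Step 4: the joint.* Take a suitable $K$ without central elements. For $c\in K$ let $m_c$ be the value taken by at least three of the $\mu_i^c$. Put
$$v=z+\sum_{c\in K}m_c\,c,\qquad Q_i=\{e_i\}\cup\{c\in K\mid\mu_i^c\ne m_c\}.$$
The sets $Q_i$ are disjoint, $v+t_i\in\langle Q_i\rangle$, and $y(v)=1$.

Consider a linear dependence modulo $\langle T\rangle$ on the union of the $Q_i$. The coefficients of the $e_i$ sum to zero, and the support is the union of those $Q_i$ for which the coefficient of $e_i$ is nonzero. So every circuit in the union consists of two of the $Q_i$, and Lemma 3.2 applies. □

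### 3.2. Narrow cocircuits

**Lemma 3.5:** *Suppose that $(E,T)$ is connected, that $B(E)$ involves at least four terminals, and that some cocircuit is narrow. Then there is a connected bisubmodular network $(E',T)$ of smaller rank with $B(E')=B(E)$, each of whose joints is a joint of $(E,T)$.*

(Proof) Let $D$ be narrow, let $k=\lambda(D)$, and take $L$ from Lemma 2.3 for $D$. Extend $L$ to a base $K$ of $(H,T)$. Since $B(D\cup L)\subseteq\langle P(D,K)\rangle$, we have $k\le3$.

Choose a maximal set $X\supseteq D$ with $\dim G(X)=k$, and put $Y=E-X$ and $G=G(X)$. For $X'\subseteq X$ and $Y'\subseteq Y$ we have
$$\langle X'\cup Y'\rangle\cap\langle Y\cup T\rangle=\langle Y'\rangle+(\langle X'\rangle\cap G).\tag{3.6}$$

Consider the minimal subsets $Z$ of $X$ that are linearly dependent modulo $G$. Whenever $\langle Z\rangle\cap G\ne0$, choose a generator of this line, and let $W$ be the set of chosen vectors. Every space $\langle X'\rangle\cap G$ is spanned by members of $W$. Define
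$$E'=Y\cup(W-\langle T\rangle).$$
Its rank is smaller than that of $E$, since $\langle E'\cup T\rangle=\langle Y\cup T\rangle\subseteq\ker y$.

*Step 1: two properties of $G$.* Put
$$R=\langle D\cup(L\cap X)\rangle\cap G,\qquad R_0=\langle L\cap X\rangle\cap G.$$
From $\dim B(D\cup L)\ge k$, $B(L)=0$ and (3.6) we get $\dim R-\dim R_0\ge k$. Hence $R=G$ and $R_0=0$. So $L\cap X$ extends to a maximal subset $K_X$ of $X-D$ that is linearly independent modulo $G$.

For $e\in D$ we have
$$\bar e-\bar e_0\in\langle X\rangle\cap\langle H\cup T\rangle=\langle K_X\rangle\oplus G.$$
Let $g_e$ be its component in $G$. These components span $G$, because $R=G$. If $K_Y$ is a base of $(Y,T)$, then $K_X\cup K_Y$ is a base of $(H,T)$ whose profile consists of the points $\theta_{K_Y}(g_e)$. As $D$ is narrow, we obtain the following.

(I) *For each base $K_Y$ of $(Y,T)$, the space $\theta_{K_Y}(G)$ involves at most three terminals. For some base it has dimension $k$.*

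For the second assertion, take $K_Y\supseteq L\cap Y$.

(II) *$W$ is not contained in the union of two proper subspaces of $G$.*

Indeed, a nonzero difference $g_e-g_{e'}$ spans $\langle K_X+e+e'\rangle\cap G$, so it is a multiple of a member of $W$. Suppose $W\subseteq G_1\cup G_2$ with $G_1$ proper. The points $g_e$ fall into at least two classes modulo $G_1$. Points in different classes are congruent modulo $G_2$, and so all the points are. Since $g_{e_0}=0$, this gives $G_2=G$.

*Step 2: boundary space, connectivity and joints.* If $G\subseteq\langle T\rangle$, then $X$ is a union of components. In that case $X=E$ and $G=B(E)$, contrary to (I). Thus $G\cap\langle T\rangle$ is a proper subspace of $G$, and (II) shows that $W-\langle T\rangle$ spans $G$. Now (3.6) gives $B(E')=B(E)$.

Suppose that $E'$ has a partition into nonempty sets $E_1,E_2$ with $\langle E_1\cup T\rangle\cap\langle E_2\cup T\rangle=\langle T\rangle$. By (II) we may assume $G\subseteq\langle E_1\cup T\rangle$, and then $E_2\subseteq Y$. By (3.6), $E_2$ is a union of components of $(E,T)$, which is impossible. So $(E',T)$ is connected.

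For any base $K$ of $(E,T)$, the space $\langle K\rangle\cap\langle Y\cup T\rangle$ is a complement of $\langle T\rangle$ in $\langle Y\cup T\rangle$. By (3.6) it is spanned by members of $E'$. Hence $\theta_K$ restricts to $\theta_{K'}$ for some base $K'$ of $(E',T)$. This proves the assertion about joints.

*Step 3: $(E',T)$ is bisubmodular.* Let $Y'\subseteq Y$ and $W'\subseteq W$. If $\langle W'\rangle$ has dimension $0$, $1$ or $k$, it equals $\langle X'\rangle\cap G$ for some $X'\subseteq X$. Then $B(Y'\cup W')=B(Y'\cup X')$ is spanned by roots. In particular, $(Y+q,T)$ is bisubmodular for every $q\in W$.

Suppose that $B(Z)$ is not spanned by a root for some circuit $Z$ of $(E',T)$. Since $B(Z)\ne0$, the set $Z$ is linearly independent. It follows that $k=3$ and that $Z$ contains exactly two members $q_1,q_2$ of $W$.

Consider the pairs $(K_1,K_2)$, with projections $\theta_1,\theta_2$, such that

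- $K_1$ is a base of $(Y+q_1,T)$ and $\theta_1(q_2)$ is not a root;
- $K_2$ is a base of $(Y,T)$ and $\dim\theta_2(G)=3$.

Such pairs exist, by the choice of $Z$ and by (I). In each of them $q_1\in K_1$, because $(Y+q_2,T)$ is bisubmodular. By (I), $\theta_2(G)=\langle S\rangle$ for a set $S$ of three terminals, which depends on the pair.

By (2.1) and (2.3), the following pivots of an arc $f\in Y$ preserve the respective condition, whichever element leaves the base.

(P1) A pivot into $K_1$, if $\theta_1(f)$ is nonzero at a terminal where $\theta_1(q_2)$ is zero.

(P2) A pivot into $K_2$, if $\theta_2(f)\notin\langle S\rangle$.

Call a pair *closest* if $|K_1-K_2|$ is minimum. In a closest pair we have $\theta_2(K_1)\subseteq\langle S\rangle$. For $q_1$ this holds because $q_1\in G$, and for the other elements it follows from (P2). By (2.4), $\theta_1$ and $\theta_2$ agree modulo $\langle S\rangle$. In particular $\theta_1(q_2)\in\langle S\rangle$.

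Thus an arc $f\in Y$ with $\theta_2(f)\notin\langle S\rangle$ is eligible for both (P1) and (P2). We claim that its two fundamental circuits coincide and lie in $(K_1\cap K_2)+f$. If one of them lies in this set, it is the fundamental circuit for both bases. If neither does, we can pivot $f$ into both bases in place of elements outside $K_1\cap K_2$, and obtain a closer pair. This proves the claim.

Fix $f_0\in K_2-K_1$ for some closest pair. It exists since $q_1\in K_1-K_2$. The maximality of $X$ gives $\lambda(X+f_0)\ge4$. By Lemma 2.3 and (3.6), there is an independent set $L'\subseteq Y-f_0$ with
$$\dim\bigl((G+\langle L'+f_0\rangle)\cap\langle T\rangle\bigr)\ge4.\tag{3.7}$$
Among the closest pairs with $f_0\in K_2-K_1$, choose one minimizing $|L'-K_2|$.

The space in (3.7) is fixed pointwise by $\theta_2$, so it lies in $\langle S\rangle+\langle\theta_2(L')\rangle$. Hence some $f\in L'$ has $\theta_2(f)\notin\langle S\rangle$. By the claim, its fundamental circuit contains an element $c\in(K_1\cap K_2)-L'$. Pivot $f$ in place of $c$ in both bases. The result is a closest pair with $f_0\in K_2-K_1$ and smaller $|L'-K_2|$. This contradiction completes the proof. □

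**Theorem 3.6:** *If $(E,T)$ is connected and $B(E)$ involves at least four terminals, then $(E,T)$ has a joint.*

(Proof) We use induction on the rank. A connected network of rank zero consists of one root, so the hypothesis forces positive rank. If all cocircuits are wide, apply Lemma 3.4. Otherwise apply Lemma 3.5 and the induction hypothesis. □

## 4. Flows in Linear Networks

Return to a network with $E\subseteq\mathbf R^V$ and $T\subseteq V$. A *three-terminal decomposition* of it consists of

- a basis of $\mathbf R^V$, partitioned into sets $F,V_1,\dots,V_m$, where $T\subseteq F$ and the $V_i$ may be empty;
- a partition $E_1,\dots,E_m$ of $E$;
- sets $T_i\subseteq F$ with $|T_i|\le3$,

such that $E_i\subseteq\langle T_i\cup V_i\rangle$ and each *part* $(E_i,T_i)$ is bisubmodular. Thus the vertices in $V_i$ are private to the $i$th part, which meets the rest of the network only in $T_i$.

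We can now prove our main theorem.

**Theorem 4.1:** *A linear network is bisubmodular if and only if it has a three-terminal decomposition.*

(Proof) The "only if" part: Choose a maximal linearly independent set $F$ with $T\subseteq F\subseteq\langle E\cup T\rangle$ such that $(E,F)$ is bisubmodular. By Lemma 3.1, $(E,F)$ has no joint.

Let $E_1,\dots,E_m$ be its components. Every base of $(E,F)$ is a union of bases of the components, so no $(E_i,F)$ has a joint either. By Theorem 3.6, $\langle E_i\rangle\cap\langle F\rangle\subseteq\langle T_i\rangle$ for a set $T_i\subseteq F$ of size at most three. Lemma 2.2 shows that $(E_i,T_i)$ is bisubmodular.

Let $V_i$ be a base of $(E_i,F)$. Then $E_i\subseteq\langle T_i\cup V_i\rangle$, and $F\cup V_1\cup\dots\cup V_m$ is linearly independent. Complete it to a basis of $\mathbf R^V$ by adding vectors to $F$.

The "if" part: For $X\subseteq E$, the space
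$$\langle X\rangle\cap\langle F\rangle=\sum_i\bigl(\langle X\cap E_i\rangle\cap\langle T_i\rangle\bigr)$$
is spanned by roots with respect to $F$. Suppose that a space $R$ is spanned by roots and involves $v\in F-T$. Choose a root $a\in R$ with $a(v)\ne0$. Then $\{x\in R\mid x(v)=0\}=\pi_{a,v}(R)$ is again spanned by roots. Eliminating the members of $F-T$ in turn shows that $B(X)$ is spanned by roots, and Lemma 2.2 applies. □

Fix a three-terminal decomposition and capacities. Let $P_i\subseteq\mathbf R^{T_i}$ be the set of boundaries of flows in the $i$th part. The *cut function* of the decomposition is
$$\kappa(s)=\sum_{i=1}^m\max\{s|_{T_i}\cdot x\mid x\in P_i\}\qquad(s\in\{0,\pm1\}^F).\tag{4.1}$$
Each summand depends on at most three coordinates of $s$.

**Theorem 4.2:** *The cut function $\kappa$ is bisubmodular. Moreover $\partial\Phi=\mathrm P_*(\rho)$, where $\rho$ is the bisubmodular function*
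$$\rho(s)=\min\{\kappa(s')\mid s'\in\{0,\pm1\}^F,\ s'|_T=s\}\qquad(s\in\{0,\pm1\}^T).\tag{4.2}$$

(Proof) Each summand of (4.1) is bisubmodular by Theorem 2.1, and is nonnegative because $0\in P_i$. Let $h$ be the support function of $P=P_1+\dots+P_m\subseteq\mathbf R^F$. Since $\partial\Phi=P\cap\langle T\rangle$, linear programming duality gives
$$\max\{s\cdot x\mid x\in\partial\Phi\}=\min\{h(y)\mid y\in\mathbf R^F,\ y|_T=s\}.\tag{4.3}$$
If $y|_T=s$, then $y^\tau|_T=s$ for $0<\tau<1$. Applying (2.2) to each part, we get
$$h(y)=\int_0^\infty\kappa(y^\tau)\,d\tau\ge\int_0^1\kappa(y^\tau)\,d\tau\ge\rho(s).$$
Equality holds when $y$ is a minimizer in (4.2). Thus both sides of (4.3) equal $\rho(s)$, and the assertion follows from Theorems 4.1 and 2.1. □

For a bidirected network with $T=V$ and $l=0$, take each arc as a part. Then (4.1) becomes $\sum_eu(e)\max\{s\cdot\partial e,0\}$, and we recover [2, Theorems 4.3 and 4.5] for finite capacities.

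Call a set $X\subseteq E$ *interior* if it is not contained in $\langle(E-X)\cup T\rangle$. The next result is a converse to those theorems.

**Corollary 4.3:** *Suppose that $\dim G(X)\ge4$ for every interior set $X$. Then the network is bisubmodular if and only if it becomes bidirected after a change of basis fixing $T$, a rescaling of the arcs, and the removal of zero arcs.*

(Proof) Sufficiency follows from Theorem 4.1. For necessity, take a three-terminal decomposition. If $E_i\not\subseteq\langle T_i\rangle$, then $E_i$ is interior and $G(E_i)\subseteq\langle T_i\rangle$, contrary to the hypothesis. Hence every arc of $E_i$ lies in $\langle T_i\rangle$, and is a root by Lemma 2.2. □

It remains to show that parts with three terminals are needed. Let $V=\{t_1,t_2,t_3,w\}$ and $T=\{t_1,t_2,t_3\}$, and take the four arcs
$$w,\qquad t_1+t_2-w,\qquad t_2+t_3-w,\qquad t_3+t_1-w.\tag{4.4}$$
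The circuits are the pairs of arcs, and their spaces $B(Z)$ are spanned by the roots $t_i\pm t_j$. So this network is bisubmodular. For $l=0$ and $u=1$, its boundaries form the tetrahedron
$$\Delta=\mathrm{conv}\{0,\ t_1+t_2,\ t_2+t_3,\ t_3+t_1\},$$
which occurs as a node constraint in [7].

**Theorem 4.4:** *No bidirected network with terminals $t_1,t_2,t_3$ has $\partial\Phi=\Delta$, whatever its other vertices and its capacities.*

(Proof) Suppose that one does. Replacing each arc by two opposite arcs, we may assume $l=0$. We use the signed covering network of [2, Section 4], an ordinary directed network with vertices $v^+,v^-$ for $v\in V$. A flow with boundary $x$ lifts to a flow with net outflow $\pm x(v)$ at $v^\pm$. Conversely, a flow in the cover with net outflows $\tilde x$ averages to a flow with boundary $\frac12(\tilde x(v^+)-\tilde x(v^-))$ at $v$.

No positive multiple of $t_i$ lies in $\Delta$. Hence the cover has no path of positive capacity from $t_i^+$ to $t_i^-$. For $(i,j)=(1,2),(2,3),(3,1)$, decompose the lift of a flow with boundary $t_i+t_j$ into paths and cycles. This gives a flow of value one along paths from $t_i^+$ to $t_j^-$.

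Paths belonging to consecutive pairs $(i,j)$ and $(j,k)$ share no arc, since otherwise $t_j^-$ could be reached from $t_j^+$. Any two of the three pairs are consecutive, so the sum of the three flows respects the capacities. It averages to a flow with boundary $t_1+t_2+t_3\notin\Delta$, a contradiction. □

The network (4.4) has no decomposition with all $|T_i|\le2$. Indeed, if $F=T$, its arcs must form a single part, which involves three terminals. If $|F|=4$, all its arcs are roots with respect to $F$, contrary to Theorem 4.4. Also, its only interior set is $E$, and $\dim G(E)=3$. Therefore neither the number three in Theorem 4.1 nor the number four in Corollary 4.3 can be lowered.
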